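# Elementary proofs of the limits of incoherent quantum sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardner *et al.* showed that a weak incoherent signal can be detected without the Rayleigh curse when the noise is only partly known. Their main technical result is an expansion of the quantum relative entropy about a rank-deficient state. We derive it from the scalar Taylor formula for the logarithm, without matrix perturbation theory. The derivation also shows that their quadratic remainder misses a logarithm, and determines exactly when it is valid. We then give short proofs of their results on weak Schur sampling, rank and purity testing, and testing with a large spectral gap, with improved dependence on the error probability.

---

*Introduction.*—A faint source beside a bright one is easiest to find by looking in the modes that the bright source leaves empty [1]. Gardner, Belliardo, Lee, Gefen, and Jiang [2] asked what can be done when those modes are unknown. In their model, an observer holds $M$ copies of

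$$
\hat\rho(\theta)=(1-\theta)\hat\rho_n+\theta\hat\rho_s \tag{1}
$$

on a $d$-dimensional space $\mathcal H$, where $\hat\rho_n$ is noise of rank $r_n$ and $\hat\rho_s$ is the signal. The task is to test $H_0:\theta=0$ against $H_1:\theta=\theta_0$, with worst-case type 1 and type 2 errors $\alpha$ and $\beta$. The Rayleigh curse means that the error exponent is quadratic, rather than linear, in $\theta_0$.

The main theorem of Ref. [2] is its Proposition 1, which identifies the perturbations that allow a linear exponent. That paper goes on to show that weak Schur sampling (WSS) is optimal, and that it avoids the curse for rank, purity, and large-gap testing. We prove all of these results, correcting two of the statements. Table I compares the methods.

| Result | Earlier proof | Proof here |
|---|---|---|
| Divergence | Tsallis entropy, fractional powers of singular matrices, divided differences [2,3] | Scalar Taylor formula |
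| Optimality of WSS | Averaging the test twice [2,4] | Averaging the state once |
| Rank and purity | Robinson–Schensted–Knuth (RSK) description of WSS [5] | Triangular basis and a counter |
| Large spectral gap | Spectrum estimation [2,6] | Markov's inequality |

TABLE I. Main ingredients of the proofs.

*Hypothesis testing.*—The quantum Stein lemma [7] bounds the error exponent by the divergence $D(\hat\rho\|\hat\sigma)=\mathrm{Tr}[\hat\rho(\log\hat\rho-\log\hat\sigma)]$. Let $\hat\Pi_\parallel$ and $\hat\Pi_\perp$ project onto the support $\mathcal H_\parallel$ and kernel $\mathcal H_\perp$ of $\hat\rho_n$. For a perturbation $\hat\Delta$, write

$$
\hat\Delta_\perp=\hat\Pi_\perp\hat\Delta\hat\Pi_\perp,\qquad \hat\Delta_\times=\hat\Pi_\parallel\hat\Delta\hat\Pi_\perp .
$$

Norms are Frobenius norms, logarithms are natural, and $\hat\rho_n^{-1}$ is the inverse on $\mathcal H_\parallel$.

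**Proposition 1.** Let $\hat\rho_n$ be a state and let $\hat\sigma=\hat\rho_n+\vartheta\hat\Delta$ be a full-rank state, with $\vartheta>0$. Let $p_*$ and $q_*$ be their respective least nonzero eigenvalues, and define $R$ by

$$
D(\hat\rho_n\|\hat\sigma)=\vartheta\,\mathrm{Tr}[\hat\Delta_\perp]+R. \tag{2}
$$

(a) We always have $0\le R\le p_*^{-1}\log(1+p_*/q_*)\,\|\vartheta\hat\Delta\|^2$.

(b) If $\hat\Delta_\times=0$ and $\|\vartheta\hat\Delta\|\le p_*/2$, then $R\le\|\vartheta\hat\Delta\|^2/p_*$.

(c) For fixed $\hat\rho_n$ and $\hat\Delta$, as $\vartheta\to0^+$,

$$
R=\mathrm{Tr}[\hat\Delta_\times^\dagger\hat\rho_n^{-1}\hat\Delta_\times]\;\vartheta^2\log(1/\vartheta)+\mathcal O(\vartheta^2). \tag{3}
$$

We prove this in the Appendix. The idea of inserting an operator into a scalar tangent-line estimate is that of Klein's inequality [8], which Lewin and Sabin also used to obtain quadratic bounds [9]. The linear term is due to Refs. [2,3]. Logarithmic dependence on small eigenvalues appears in related settings in Refs. [10,11].

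Ref. [2] assumes $\|\hat\Delta\|=\mathcal O(\|\hat\Delta_\perp\|)$ and asserts that $R=\mathcal O(\|\vartheta\hat\Delta\|^2)$. **That remainder is false in general.** For fixed $\hat\Delta$, Eq. 3 shows that it holds if and only if $\hat\Delta_\times=0$. A counterexample within the model of Eq. 1 is $\hat\rho_n=|0\rangle\langle0|$ and $\hat\rho_s=|+\rangle\langle+|$. Here $\hat\Delta=\hat\rho_s-\hat\rho_n$ satisfies $\|\hat\Delta\|=2\|\hat\Delta_\perp\|$, but

$$
D[\hat\rho_n\|\hat\rho(\vartheta)]=\tfrac12\vartheta+\tfrac14\vartheta^2\log(1/\vartheta)+\mathcal O(\vartheta^2). \tag{4}
$$

The earlier proof loses the logarithm when it divides a remainder by $1-q$ and sends the Tsallis parameter $q$ to $1$ without a uniform estimate.

Proposition 1 gives the asserted estimate for every fixed perturbation for which it is true, and the sharp replacement otherwise. It needs no norm assumption. The physical conclusion of Ref. [2] is unaffected, since the divergence is linear to leading order when the support grows. When the support is preserved, part (b) with $\mathcal H=\mathcal H_\parallel$ shows that it is at most quadratic.

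*Weak Schur sampling.*—Permutations of the copies and the unitaries $\hat U^{\otimes M}$ act jointly on $\mathcal H^{\otimes M}$. Schur–Weyl duality [12] states that this representation is a direct sum of pairwise inequivalent irreducible blocks. WSS is the measurement of the projectors $\hat\Pi_\lambda$ onto these blocks. We need no other information about them.

**Proposition 2.** Let both hypotheses be unitarily invariant sets of states. Any test on $M$ copies can be replaced by WSS and classical postprocessing without increasing either worst-case error.

This is Proposition 2 of Ref. [2]. The proof in the Appendix is a condensed form of the known averaging argument [4,13], and we claim no new idea for it.

*Rank and purity testing.*—Suppose that the noise has known rank $r$. We test whether the state has rank at most $r$, or whether its eigenvalues beyond the $r$ largest sum to at least $\theta_0$. By Ky Fan's principle, this tail sum is the trace distance to the states of rank at most $r$, so the problem is that of Refs. [2,5].

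**Proposition 3.** In every dimension, a WSS test achieves $\alpha=0$ and

$$
\beta\le4^{r^2}e^{-M\theta_0/4}. \tag{5}
$$

For $d\ge2r$, $\theta_0\le1/4$, and $\beta\le1/2$, the optimal sample complexity with $\alpha=0$ is

$$
M=\Theta\!\left(\frac{r^2+\log(1/\beta)}{\theta_0}\right). \tag{6}
$$

Purity testing is the case $r=1$. For constant $\beta$, Eq. 6 is the theorem of O'Donnell and Wright [5], from which Ref. [2] infers $\Theta(r^2\log(1/\beta)/\theta_0)$. Eq. 6 implies that upper bound, and it implies that lower bound when either $r$ or $\beta$ is fixed. When $r$ and $1/\beta$ both grow, the product is too large. Cohen [14] already obtained the intermediate bound $\mathcal O([r^2+r\log(1/\beta)]/\theta_0)$.

The test, its description by decreasing subsequences, and the strategy for the lower bound come from Ref. [5]. In the Appendix we obtain that description without RSK, using the lexicographic argument of Latyshev [15] and Baik and Rains [16] together with Mirsky's colouring [17]. Our counter for the upper bound is a form of patience sorting [18].

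*Spectral gap testing.*—Now let $r_n$ be unknown. Following Ref. [2], take the signal orthogonal to the noise, and suppose that each nonzero eigenvalue of $(1-\theta_0)\hat\rho_n$ is at least $\theta_0+\Lambda$, with $\Lambda>0$.

**Proposition 4.** If $\Lambda^2\ge72\theta_0$ and $\beta\le1/2$, then repeated WSS gives a test with both errors at most $\beta$. Except with probability $\beta$, it uses $\mathcal O([r_n^2+\log(1/\beta)]/\theta_0)$ copies.

This implies the bound in Eq. 10 of Ref. [2] in its stated regime $\Lambda^2\gg\theta_0$. We keep their two stages of finding the rank and then testing it. Our first stage, given in the Appendix, needs neither spectrum estimation nor a bound on the rank of the signal.

*Conclusions.*—The divergence expansion of Ref. [2], with its correct remainder, follows from one scalar identity. The sample complexities that beat the Rayleigh curse follow from elementary facts about random words. We have not revisited the Rayleigh-cursed bounds in Ref. [2], including the constant-memory protocol, which apply existing tomography and simulation algorithms.

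## Appendix

The four propositions are proved in order. The first proof is independent of the others.

### Proof of Proposition 1

For $p,x>0$, Taylor's formula with integral remainder gives

$$
p\log p-p\log x=p-x+(x-p)^2k_p(x),\qquad k_p(x)=\int_0^1\frac{s\,\mathrm ds}{(1-s)p+sx}. \tag{7}
$$

Write $\hat\rho_n=\sum_ip_i|i\rangle\langle i|$, summing over the nonzero eigenvalues. Substitute $p=p_i$ and $x=\hat\sigma$ in Eq. 7, take the expectation in $|i\rangle$, and sum over $i$. The left side becomes $D(\hat\rho_n\|\hat\sigma)$. The terms $p-x$ give $1-\mathrm{Tr}[\hat\Pi_\parallel\hat\sigma]=\vartheta\,\mathrm{Tr}[\hat\Delta_\perp]$. Since $(\hat\sigma-p_i)|i\rangle=\vartheta\hat\Delta|i\rangle$, what remains is exactly

$$
R=\vartheta^2\sum_i\langle i|\hat\Delta\,k_{p_i}(\hat\sigma)\,\hat\Delta|i\rangle. \tag{8}
$$

(a) For $p\ge p_*$ and $x\ge q_*$, the integrand in Eq. 7 lies between $0$ and $1/[(1-s)p_*+q_*]$. The latter integrates to $p_*^{-1}\log(1+p_*/q_*)$, and $\sum_i\langle i|\hat\Delta^2|i\rangle\le\|\hat\Delta\|^2$.

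(b) Both $\hat\Delta$ and $\hat\sigma$ now preserve $\mathcal H_\parallel$, so only that block enters Eq. 8. On it we have $\hat\sigma\succeq p_*/2$, and hence $k_{p_i}(\hat\sigma)\preceq1/p_*$.

(c) Fix $\vartheta_1>0$ such that $\hat\sigma_1=\hat\rho_n+\vartheta_1\hat\Delta$ is a full-rank state. Then $\hat\sigma=(1-\vartheta/\vartheta_1)\hat\rho_n+(\vartheta/\vartheta_1)\hat\sigma_1$, so there are constants $c,C>0$ with

$$
\tfrac12\hat\rho_n+c\vartheta\hat I\;\preceq\;\hat\sigma\;\preceq\;\hat\rho_n+C\vartheta\hat I\qquad(0<\vartheta\le\vartheta_1/2). \tag{9}
$$

Let $\hat\tau$ be either outer operator. On $\mathcal H_\parallel$ it is at least $p_*/2$, and on $\mathcal H_\perp$ it is a fixed positive multiple of $\vartheta\hat I$. Solving Eq. 7 for $k_p$ therefore gives

$$
k_{p_i}(\hat\tau)=p_i^{-1}\log(1/\vartheta)\,\hat\Pi_\perp+\mathcal O(1). \tag{10}
$$

Inversion reverses the order of positive definite operators. So does $k_p$, being a positive combination of inverses. Thus $k_{p_i}(\hat\sigma)$ lies between two operators satisfying Eq. 10, and satisfies it too. Inserting this in Eq. 8 gives Eq. 3. ∎

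### Proof of Proposition 2

The Haar average $\hat\Omega=\int\mathrm d\hat U\,(\hat U\hat\rho\hat U^\dagger)^{\otimes M}$ commutes with both group actions, so Schur's lemma makes it a scalar on each block. Averaging preserves the weight of each block, and hence

$$
\hat\Omega=\sum_\lambda\mathrm{Tr}[\hat\Pi_\lambda\hat\rho^{\otimes M}]\,\frac{\hat\Pi_\lambda}{\mathrm{Tr}\,\hat\Pi_\lambda}. \tag{11}
$$

Given a test $0\preceq\hat O\preceq\hat I$, perform WSS and accept outcome $\lambda$ with probability $\mathrm{Tr}[\hat O\hat\Pi_\lambda]/\mathrm{Tr}\,\hat\Pi_\lambda$. This accepts $\hat\rho$ with probability $\mathrm{Tr}[\hat O\hat\Omega]$. Its error on $\hat\rho$ is thus an average of the errors of $\hat O$ on states in the same hypothesis, which cannot exceed the worst case. ∎

### Proof of Proposition 3

*The test.* Let $W_k$ be the span of all $V^{\otimes M}$ with $V\subseteq\mathcal H$ and $\dim V\le k$, and let $\hat P_k$ project onto it. A test $\hat O$ accepts every state of rank $r$ with certainty exactly when it is the identity on $W_r$, which means $\hat O\succeq\hat P_r$. Hence $\hat P_r$ is the optimal test with $\alpha=0$.

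Each $W_k$ is invariant under both group actions, so it is a sum of WSS blocks. Let $\ell$ be the least $k$ for which the observed block lies in $W_k$. The test accepts when $\ell\le r$.

*Reduction to random words.* Number an eigenbasis of $\hat\rho$ in any order. Draw a word $x$ of $M$ independent letters, with the eigenvalues as the letter probabilities. Let $L(x)$ be the length of its longest strictly decreasing subsequence. We claim that

$$
\Pr[\ell\le k]=\mathrm{Tr}[\hat P_k\hat\rho^{\otimes M}]=\Pr[L(x)\le k]. \tag{12}
$$

Let $T$ be the set of rearrangements of one word, and let $\mathcal H_T$ be the span of the corresponding product vectors. We assign a vector in $\mathcal H_T$ to each $x\in T$.

- If $L(x)>k$, antisymmetrise $|x\rangle$ over the positions of a strictly decreasing subsequence of length $k+1$. The result is orthogonal to $W_k$, since this antisymmetriser is Hermitian and annihilates $V^{\otimes M}$ when $\dim V\le k$. Its lexicographically last word is $x$.
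- If $L(x)\le k$, colour each position by the length of the longest strictly decreasing subsequence ending there. There are at most $k$ colours, and the letters of each colour are nondecreasing. Symmetrise $|x\rangle$ within each colour. The result lies in $W_k$, since symmetric tensors are spanned by tensor powers. Its lexicographically first word is $x$.

Each family is linearly independent by triangularity. The two families are orthogonal and contain $|T|$ vectors in total, so they form a basis of $\mathcal H_T$ consisting of eigenvectors of $\hat P_k$. The trace of $\hat P_k$ on $\mathcal H_T$ therefore counts the $x\in T$ with $L(x)\le k$. On $\mathcal H_T$, the operator $\hat\rho^{\otimes M}$ is a scalar equal to the common probability of these words. Summing over $T$ gives Eq. 12.

*Upper bound.* Sort the eigenvalues in decreasing order, pad with zeros, and deal them cyclically into $2r$ bins. Let $B_1\ge B_2\ge\cdots$ be the sums of successive groups of $r$ eigenvalues. Under $H_1$, the $r$ lightest bins have total weight

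$$
B_2+B_4+\cdots\;\ge\;\tfrac12(B_2+B_3+B_4+\cdots)\;\ge\;\theta_0/2 .
$$

Number the eigenbasis bin by bin, and replace each letter by its bin number. This cannot increase $L$. We now have an alphabet $\{1,\dots,2r\}$ in which any $r$ letters have total probability at least $\theta_0/2$.

Read the word from left to right. Let $f(a)$ be the length of the longest strictly decreasing subsequence seen so far that uses only letters $\ge a$. Then $f(1)\ge\cdots\ge f(2r+1)=0$, and no $f(a)$ ever decreases. While $f(1)\le r$, at least $r$ letters satisfy $f(a)=f(a+1)$. Reading any such letter $a$ increases $f(a)$.

Consider the counter $F=\sum_af(a)$ and the variable $Z=2^{-F}\,\mathbf 1[f(1)\le r]$. This variable starts at $1$ and never increases. At each step it is at least halved with conditional probability at least $\theta_0/2$. After $M$ steps, therefore, $\mathbb E Z\le(1-\theta_0/4)^M$. If $L\le r$, then $F\le2r^2$ and $Z\ge4^{-r^2}$. Markov's inequality gives Eq. 5.

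*Lower bound.* Take $2r-1$ light eigenvalues equal to $\theta_0/r$, and one heavy eigenvalue carrying the remaining weight, which is at least $1-2\theta_0$. This state lies in $H_1$. The word consisting only of the heavy letter is accepted, so

$$
\beta\ge(1-2\theta_0)^M\ge e^{-4M\theta_0}.
$$

Rejection requires a strictly decreasing subsequence of $r$ light letters. A union bound over their positions and values gives

$$
\frac12\le1-\beta\le\binom Mr\binom{2r-1}{r}\left(\frac{\theta_0}{r}\right)^r\le\left(\frac{4eM\theta_0}{r^2}\right)^r .
$$

Thus $M\ge\log(1/\beta)/(4\theta_0)$ and $M\ge r^2/(8e\theta_0)$. Together with Eq. 5, these prove Eq. 6. ∎

### Proof of Proposition 4

Measure $\ell$ on $m=\lceil8/\Lambda^2\rceil\le9/\Lambda^2$ copies, and apply Eq. 12. Under either hypothesis there are $r_n\le1/\Lambda$ noise letters, each of probability at least $\Lambda$. Waiting for them one after another in decreasing order takes at most $r_n/\Lambda\le\Lambda^{-2}$ draws on average. By Markov's inequality, $\Pr[\ell<r_n]\le1/8$. The event $\ell>r_n$ requires a signal letter, so its probability is at most $m\theta_0\le1/8$.

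By Hoeffding's inequality, the median of $\lceil8\log(2/\beta)\rceil$ repetitions equals $r_n$ except with probability $\beta/2$. This stage uses $\mathcal O(\log(1/\beta)/\Lambda^2)=\mathcal O(\log(1/\beta)/\theta_0)$ copies.

Under $H_1$, every signal eigenvalue is at most $\theta_0$ and so lies below every noise eigenvalue. The eigenvalues beyond the $r_n$ largest therefore sum to $\theta_0$. Running the test of Proposition 3 on fresh copies, with the estimated rank and error $\beta/2$, completes the proof. ∎
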